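\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\med}{med}

\begin{document}
\title{Global Composite-Learning Control with Logarithmically Many Robust Interventions for Uncertain Strict-Feedback Systems with Nonlinearly Periodic Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This brief studies global tracking for strict-feedback systems whose nonlinearities and positive control coefficients are unknown, locally Lipschitz in the state, and nonlinearly dependent on continuous periodic disturbances. Time is divided into slots of arbitrary fixed length. The state is measured exactly, and the reference, which is bounded with bounded derivative, is known one slot ahead. First, a bank of Fourier-neural models computes an open-loop input for each slot. Then, a switching mechanism calls a model-free robust law whenever a composite error becomes too large. The state and input remain bounded, and a prescribed tracking accuracy holds from a prescribed time on. The main result is that the robust law acts, or a prescribed prediction accuracy is missed, in at most $d\lceil\log_2(k+1)\rceil+C$ of the first $k$ slots. Here $d$ counts the unknown frequencies that are rationally independent modulo the known ones, and the controller need not know it. With known periods, the robust law is therefore inactive after a finite time. Finally, it is proved that no deterministic controller can guarantee a coefficient smaller than $d$. The constant $C$ depends on the plant, the design, and bounds on the initial state and reference, and the bank may grow without bound when unknown periods are allowed.
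\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{eural} backstepping is a standard tool for the control of uncertain strict-feedback systems. Composite learning improves the approximator by feeding prediction errors into its update law \cite{Xu}, and switching to a robust law outside the approximation domain makes the design global \cite{Wu}. Fixed-time and prescribed-performance versions of this architecture were given in \cite{WangFx,WangXu}. Tracking with prescribed accuracy can also be obtained without any model, by barrier feedback that acts at all times \cite{BR}. Feedback of this kind has been used to safeguard predictive and learning controllers \cite{BDLW,Lanza,Denn}. To our knowledge, these works do not determine how often the safeguard is needed. Results closer to that question concern other settings. Event-triggered model updates were designed in \cite{UH} for canonical-form systems with bounded time-invariant nonlinearities. Finite mistake bounds were proved in \cite{Ho} for discrete-time systems with a given compact parametrization and a robust control oracle.

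Periodic disturbances are a natural object for learning. With known periods, they can be represented by a Fourier series expansion (FSE) \cite{LMT}, which is combined with a radial basis function neural network (RBFNN) when they enter nonlinearly \cite{Chen}. Matched trigonometric polynomials with unknown frequencies can be rejected by an adaptive internal model \cite{HH}. The starting point of this brief is the work of Wang, Li and He \cite{WLH}, who joined the FSE-RBFNN, composite learning and robust switching. Their Theorem 1 asserts global fast finite-time boundedness, given the periods, the control coefficients, and functions that bound the nonlinearities up to constants. Two questions remain: i) Their residual set contains the norms of unknown ideal weights, and their settling time depends on the initial condition, so the tracking and prediction accuracies cannot be assigned beforehand; ii) Their theorem does not limit the use of the robust law, so it does not show that the learned model ever takes over.

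This brief addresses both questions without those three pieces of prior knowledge, using exact state measurements and a preview of the reference over one time slot. The contributions are as follows: 1) A composite learning law is designed under which, in all but $d\lceil\log_2(k+1)\rceil+C$ of the first $k$ slots, the plant runs in open loop and its state is predicted with prescribed accuracy. Here $d$ is the rational rank of the unknown frequencies, defined in (\ref{rank}). Boundedness of the state and input, and prescribed tracking accuracy after a prescribed time, hold from every initial state; 2) With known periods, as in \cite{WLH}, there are only finitely many exceptional slots, however long the slots are; 3) The coefficient $d$ is proved to be optimal in the worst case among all deterministic controllers.

Several ingredients are borrowed. The robust law and its analysis are essentially those of \cite{BR}, with an initial shift in the spirit of \cite{SZ}, so the tracking guarantee alone is not new. The safeguarding of a planned input follows \cite{BDLW}. The counting argument adapts the halving algorithm and its version for countable pools \cite{Lit,LW}, and the enumeration and falsification of candidates go back to \cite{Mar,ST}. The lower bound stores digits in a frequency, as in the classical proof that sinusoids have infinite VC dimension \cite{Vap}. What is new is the coupled median planner that makes halving work in this control loop, and the resulting matching bounds.

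Notation: $\|\cdot\|$ is the maximum norm, $\|\cdot\|_2$ is the Euclidean norm, and $\{x\}$ is the fractional part of a real number $x$. Cubes are closed and axis-parallel, and $\mathbb R^0$ is a single point.

\section{Problem formulation and lemmas}
\subsection{Problem Formulation}
Consider the system
\begin{equation}\label{plant}
\dot\eta_i=F_i(\bar\eta_i,p(t))+G_i(\bar\eta_i,p(t))\,\eta_{i+1},\quad i=1,\dots,n,\qquad y=\eta_1,
\end{equation}
where $\bar\eta_i=[\eta_1,\dots,\eta_i]^T$, the state $\eta=\bar\eta_n$ is measured exactly, and $\eta_{n+1}=u$ is the input. We abbreviate (\ref{plant}) as $\dot\eta=f(\eta,u,p(t))$. Each component $p_j$ of the unmeasured disturbance $p(t)\in\mathbb R^q$ is continuous and has a period $T_j>0$.

The first $q_0\ge0$ periods are known, and we put $\omega^0=[1/T_1,\dots,1/T_{q_0}]^T$. The \emph{rank} of $p$ is
\begin{equation}\label{rank}
d=\dim\operatorname{span}_{\mathbb Q}(1/T_1,\dots,1/T_q)-\dim\operatorname{span}_{\mathbb Q}(1/T_1,\dots,1/T_{q_0}).
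\end{equation}
Thus $d$ is at most the number of unknown periods, and $d=0$ if all periods are known.

Fix any $h>0$, let $t_k=kh$, and call $I_k=[t_k,t_{k+1})$ \emph{slot} $k$, for $k=0,1,\dots$

\begin{assumption}
The unknown functions $F_i,G_i$ are continuous, and are Lipschitz in $\bar\eta_i$ on every compact subset of $\mathbb R^{i+q}$. Moreover, $G_i>0$.
\end{assumption}
\begin{assumption}
The reference $y_d$ is $C^1$, and $y_d,\dot y_d$ are bounded. The values of $y_d$ on $I_k$ are available at time $t_k$.
\end{assumption}

Let $e=y-y_d$. Given $T_s,\varepsilon,\varepsilon_0>0$, the objective is to keep $\eta$ and $u$ bounded and to achieve $|e(t)|<\varepsilon$ for $t\ge T_s$. In addition, in as many slots as possible, the input should be fixed at the start of the slot, and the state should be predicted over the whole slot to within $\varepsilon_0$. The constants in the analysis depend on a number $R$, unknown to the controller, such that
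\begin{equation}\label{R}
\|\eta(0)\|\le R,\qquad \sup|y_d|\le R,\qquad \sup|\dot y_d|\le R.
\end{equation}

\begin{remark}
Stacking the disturbances of all channels into $p$ shows that the plants of \cite{WLH}, with locally Lipschitz control coefficients, satisfy Assumption 1 with $d=0$.
\end{remark}

\begin{remark}
Asymptotic tracking with bounded signals is impossible in this class. Take $\dot\eta_1=p_1+\eta_2$, $\dot\eta_2=u$ and $y_d=0$. If $\eta_2$ and $u$ are bounded, a subsequence of $\eta_2(\cdot+kT_1)$ converges locally uniformly to a Lipschitz function. If $\eta_1\to0$, integrating the first equation shows that this function is $-p_1$. But $p_1$ need not be Lipschitz.
\end{remark}

\subsection{Lemmas}
Choose $\varepsilon_1=\varepsilon$ and arbitrary positive numbers $\varepsilon_2,\dots,\varepsilon_n$, $\lambda_1,\dots,\lambda_n$ and $\Delta$. Let $\beta(t)=(\max\{0,1-t/T_s\})^2$ and $\psi(z)=z/(1-z^2)$. With $\alpha_0=y_d$, $\xi_1=e(0)$ and $\xi_i=\eta_i(0)$ for $i\ge2$, define the robust law $\kappa$ by
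\begin{equation}\label{robust}
z_i=\frac{\eta_i-\alpha_{i-1}-\beta(t)\xi_i}{\varepsilon_i},\qquad \alpha_i=-\lambda_i\psi(z_i),\qquad \kappa(t,\eta)=\alpha_n .
\end{equation}
Its domain is the relatively open set $\mathcal O$ of pairs $(t,\eta)$, $t\ge0$, at which $|z_i|<1$ for all $i$. At the initial point, all $z_i$ vanish. The first lemma is the argument of \cite{BR} with an input margin.

\begin{lemma}\label{lem:robust}
Let Assumptions 1 and 2 and (\ref{R}) hold, and let $p$ be any bounded continuous signal. There are $\bar z\in(0,1)$ and $M>0$, depending only on $R$, the plant (including $p$) and the design parameters, with the following property. If a solution of (\ref{plant}) stays in $\mathcal O$ on $[0,T)$, and its input is piecewise continuous with $|u-\kappa(t,\eta)|\le2\Delta$, then on $[0,T)$
\[
|z_i|\le\bar z,\qquad |\alpha_i|\le M,\qquad \|\eta\|\le M,\qquad |u|\le M .
\]
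\end{lemma}
\begin{IEEEproof}
All bounds below depend only on the stated data. Suppose that $\bar\eta_{i-1}$, $\alpha_{i-1}$ and $\dot\alpha_{i-1}$ are bounded, which holds for $i=1$ by (\ref{R}). Then
\begin{equation}\label{inverse}
\eta_i=\alpha_{i-1}+\beta\xi_i+\varepsilon_iz_i
\end{equation}
is bounded. By compactness, $F_i$ and $G_i$ are bounded and $G_i\ge\underline G_i>0$. The difference $\eta_{i+1}-\alpha_i$ is bounded by $R+\varepsilon_{i+1}$ if $i<n$, and by $2\Delta$ if $i=n$. Hence, away from the jumps of $u$,
\[
\varepsilon_i\dot z_i=-\lambda_iG_i\psi(z_i)+D_i,\qquad
D_i=F_i+G_i(\eta_{i+1}-\alpha_i)-\dot\alpha_{i-1}-\dot\beta\xi_i,
\]
with $|D_i|\le\bar D_i$ for a constant $\bar D_i>0$. Thus $z_i\dot z_i<0$ whenever $|\psi(z_i)|>\bar D_i/(\lambda_i\underline G_i)$. Since $z_i(0)=0$,
\[
|z_i|\le\psi^{-1}\big(\bar D_i/(\lambda_i\underline G_i)\big)<1 .
\]
Consequently $\alpha_i$, $\dot z_i$ and $\dot\alpha_i=-\lambda_i\psi'(z_i)\dot z_i$ are bounded, which completes the induction. Finally, $|u|\le|\alpha_n|+2\Delta$.
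\end{IEEEproof}

For $a\in(0,1)$, let $\kappa_a$ be defined by (\ref{robust}) with the argument of each $\psi$ clipped to $[-a,a]$. This function is defined for all $\eta$, is continuous and bounded, and equals $\kappa$ wherever all $|z_i|\le a$. It is globally Lipschitz in $\eta$, with a constant $\Lambda_a>0$ that depends only on $a$ and the $\lambda_i,\varepsilon_i$.

For finitely many real numbers $s_c$ with positive weights of total $W$, let $\med_c s_c$ be the least $s$ such that the indices with $s_c\le s$ have weight at least $W/2$. Medians of vectors are taken componentwise.

\begin{lemma}\label{lem:median}
For fixed weights, $|\med_c s_c-\med_c s'_c|\le\max_c|s_c-s'_c|$. Moreover, if $|\med_c s_c-s|\ge\rho$, then the indices with $|s_c-s|\ge\rho$ have weight at least $W/2$.
\end{lemma}
\begin{IEEEproof}
The median is monotone in each entry and commutes with the addition of a common constant, which gives the first claim. The entries that are at least the median have weight at least $W/2$, and so do those that are at most the median. Taking the side away from $s$ gives the second claim.
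\end{IEEEproof}

For $r\ge0$, let $\mathcal N_r$ be the set of FSE-RBFNNs $\phi(x,\theta)$, with $x\in\mathbb R^{n+1}$ and $\theta\in\mathbb R^{q_0+r}$, that are finite sums of terms
\begin{equation}\label{net}
\exp(-\sigma\|x-x_0\|_2^2)\,\big[\Omega\cos(2\pi b^T\theta)+\Omega'\sin(2\pi b^T\theta)\big].
\end{equation}
Here $\sigma>0$, the vectors $x_0$ and $b$, and $\Omega,\Omega'\in\mathbb R^n$ are all rational. The set $\mathcal N_r$ is countable, and its elements are bounded and globally Lipschitz.

\begin{lemma}\label{lem:approx}
Let $f$ be continuous and let $p$ have rank $d$. There is $\omega\in\mathbb R^d$ such that, for every compact $K\subset\mathbb R^{n+1}$ and every $\delta>0$, some $\phi\in\mathcal N_d$ and $B>0$ satisfy
\begin{equation}\label{approx}
\|\phi(x,\omega^0t,\hat\omega t)-f(x,p(t))\|\le\delta/2+Bt\|\hat\omega-\omega\|
\end{equation}
for all $x\in K$, $t\ge0$ and $\hat\omega\in\mathbb R^d$.
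\end{lemma}
\begin{IEEEproof}
By (\ref{rank}), one can choose $d$ of the unknown frequencies, forming a vector $\omega$, so that $1/T_j=b_j^T(\omega^0,\omega)$ with rational vectors $b_j$. Let $P$ be a common denominator of their entries. Extend each $p_j$ periodically to $\mathbb R$, and put
\[
\Phi(x,\theta)=f\big(x,p_1(T_1b_1^T\theta),\dots,p_q(T_qb_q^T\theta)\big).
\]
Then $\Phi$ is continuous, has period $P$ in each coordinate of $\theta$, and satisfies $\Phi(x,\omega^0t,\omega t)=f(x,p(t))$.

Consider scalar terms of the form (\ref{net}) with real parameters and with $Pb$ an integer vector. A product of Gaussians is a multiple of a Gaussian, so these terms span an algebra on $K\times(\mathbb R/P\mathbb Z)^{q_0+d}$. This algebra separates points and vanishes nowhere. By the Stone--Weierstrass theorem, each component of $\Phi$ is within $\delta/4$ of one of its elements. A small change of the weights, centers and widths makes them rational, and gives $\phi\in\mathcal N_d$ within $\delta/2$ of $\Phi$. Take for $B$ a Lipschitz constant of $\phi$ in $\theta$.
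\end{IEEEproof}

\section{Main Results}
\subsection{Composite FSE-based neural control law}
Choose $\bar d\in\{0,1,\dots\}\cup\{\infty\}$ with $\bar d\ge d$. The choice $\bar d=\infty$ needs no information about the disturbance.

\emph{Candidates.} A \emph{seed} is a quadruple $(r,\phi,a,Q)$, where $0\le r\le\bar d$ is an integer, $\phi\in\mathcal N_r$, $a\in(0,1)$ is rational, and $Q\subset\mathbb R^r$ is a cube with rational vertices. Fix an enumeration $(r_\nu,\phi_\nu,a_\nu,Q_\nu)$, $\nu=0,1,\dots$, of all seeds.

A \emph{candidate} $c$ of level $\ell$ consists of a seed $\nu$ and one of the $2^{r_\nu\ell}$ cubes obtained by dividing each side of $Q_\nu$ into $2^\ell$ equal parts. It has the network $\phi_c=\phi_\nu$ and the law $\kappa^c=\kappa_{a_\nu}$. Its frequency estimate $\hat\omega_c$ is the center of its cube, and its weight is
\begin{equation}\label{weight}
\pi_c=4^{-\nu}\,2^{-r_\nu\ell}.
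\end{equation}
In slot $k$, the controller holds a finite nonempty bank $\mathcal C_k$ of candidates of level
\[
\ell_k=\lceil\log_2(k+1)\rceil .
\]
Note that $t_{k+1}\le2^{\ell_k}h$. The bank $\mathcal C_0$ consists of the single level-zero candidate of seed $0$.

\emph{Planner.} At time $t_k$, the controller solves the following equations over the coming slot:
\begin{equation}\label{planner}
\begin{aligned}
\dot\zeta_c&=\phi_c(\zeta_c,v_k,\omega^0t,\hat\omega_ct),\qquad \zeta_c(t_k)=\eta(t_k),\qquad c\in\mathcal C_k,\\
v_k&=\med_{c\in\mathcal C_k}\kappa^c(t,\zeta_c),\qquad \hat\eta=\med_{c\in\mathcal C_k}\zeta_c .
\end{aligned}
\end{equation}
The medians use the weights (\ref{weight}). By Lemma \ref{lem:median}, this system is globally Lipschitz in its state, so it has a unique solution on $[t_k,t_{k+1}]$. The \emph{plan} $v_k$ and the \emph{prediction} $\hat\eta$ use no measurement taken after $t_k$.

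\emph{Switching mechanism.} The composite errors of the bank and of a single candidate are
\begin{equation}\label{E}
E=\max\left\{\frac{|v_k-\kappa(t,\eta)|}{\Delta},\frac{\|\hat\eta-\eta\|}{\varepsilon_0}\right\},\qquad
E_c=\max\left\{\frac{|\kappa^c(t,\zeta_c)-\kappa(t,\eta)|}{\Delta},\frac{\|\zeta_c-\eta\|}{\varepsilon_0}\right\}.
\end{equation}
Let $\varpi:[0,\infty)\to[0,1]$ be smooth, with $\varpi=1$ on $[0,1]$ and $\varpi=0$ on $[2,\infty)$. The input on $I_k$ is
\begin{equation}\label{u}
u=\varpi(E)\,v_k+\big(1-\varpi(E)\big)\,\kappa(t,\eta).
\end{equation}
Slot $k$ has an \emph{alarm} if $E(t)\ge1$ for some $t\in I_k$, and $\tau_k$ then denotes the first such time. Let $N_k$ be the number of slots with an alarm among slots $0,\dots,k-1$.

\emph{Learning law.} The bank $\mathcal C_{k+1}$ is obtained from $\mathcal C_k$ by two rules, applied in this order.
\begin{itemize}
\item[L1)] If slot $k$ has an alarm, delete every candidate with $E_c(\tau_k)\ge1$. Then add all level-$\ell_k$ candidates of seed number $N_k+1$.
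\item[L2)] If $\ell_{k+1}=\ell_k+1$, replace each candidate, of seed $\nu$ say, by the $2^{r_\nu}$ candidates of that seed whose cubes subdivide its cube.
\end{itemize}
The bank stays finite and nonempty, and rule L2 preserves its total weight.

\begin{remark}
All models in (\ref{planner}) are driven by the same input, which is also the input of the plant up to the alarm. One measurement $\eta(\tau_k)$ therefore tests all of them. Since that input is the median of their recommendations, a failure of the plan refutes at least half of the weight. No bound on the nonlinearities and no persistent excitation enters this test.
\end{remark}

\subsection{Stability analysis}
\begin{theorem}\label{thm:main}
Consider the system (\ref{plant}) under Assumptions 1 and 2, with a disturbance of rank $d\le\bar d$, the planner (\ref{planner}), the input (\ref{u}), and the learning law L1--L2. For every $R>0$ there are constants $M$ and $C$, depending only on $R$, the plant (including $p$) and the design, such that the following statements hold whenever (\ref{R}) does.
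\begin{itemize}
\item[(i)] The closed loop has a unique solution on $[0,\infty)$. The state, the input and the virtual inputs are bounded by $M$, and
\[
|e(t)-\beta(t)e(0)|<\varepsilon,\qquad t\ge0 .
\]
For $t\ge T_s$, one has $|e|<\varepsilon$ and $|\eta_i-\alpha_{i-1}|<\varepsilon_i$ for all $i$.
\item[(ii)] Throughout every slot without an alarm, $u=v_k$ and $\|\hat\eta-\eta\|<\varepsilon_0$. The number of remaining slots satisfies
\begin{equation}\label{count}
N_k\le d\,\lceil\log_2(k+1)\rceil+C,\qquad k\ge0 .
\end{equation}
\item[(iii)] If $d=0$, in particular if all periods are known, the robust law acts in at most $C$ slots in total, and all model states and plans are uniformly bounded. If also $\bar d=0$, the bank is eventually a fixed finite set of fixed networks.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: Boundedness and tracking.} If $\varpi(E)>0$, then $E<2$. Hence (\ref{u}) gives
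\begin{equation}\label{margin}
|u-\kappa(t,\eta)|=\varpi(E)\,|v_k-\kappa(t,\eta)|\le2\Delta
\end{equation}
whatever the bank contains. On each slot, the closed-loop vector field is continuous in $t$ and locally Lipschitz in $\eta$ on $\mathcal O$. By (\ref{margin}), Lemma \ref{lem:robust} applies for as long as the solution exists in $\mathcal O$.

By (\ref{inverse}), the set where $t\in[t_k,t_{k+1}]$ and all $|z_i|\le\bar z$ is a continuous image of $[t_k,t_{k+1}]\times[-\bar z,\bar z]^n$. It is thus a compact subset of $\mathcal O$, and the solution extends uniquely through each slot in turn. Lemma \ref{lem:robust} and (\ref{robust}) now give (i). The first assertion of (ii) follows from $E<1$.

\emph{Step 2: Choice of a good seed.} Fix a rational $a\in[\bar z,1)$, and let
\[
K=\{(\eta,u):\|\eta\|\le M+1,\ |u|\le M\}.
\]
Let $L$ be a Lipschitz constant of $f(\eta,u,p(t))$ in $\eta$ on $K$, valid for all $t$. Put
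\[
\rho=\tfrac12\min\{1,\varepsilon_0,\Delta/\Lambda_a\},\qquad \delta=\rho\exp(-Lh)/h .
\]
Take $\omega$, $\phi$ and $B$ from Lemma \ref{lem:approx}. Choose a cube $Q\ni\omega$ with rational vertices and side at most $\delta/(Bh)$, and let $\nu^*$ be the number of the seed $(d,\phi,a,Q)$. This number depends only on $R$, the plant and the design.

Call a candidate \emph{good} if its seed is $\nu^*$ and its cube contains $\omega$. For a good candidate of level $\ell_k$ and $t\le t_{k+1}$,
\[
Bt\|\hat\omega_c-\omega\|\le B\cdot2^{\ell_k}h\cdot\frac{\delta}{2Bh}\,2^{-\ell_k}=\frac\delta2 .
\]
Therefore (\ref{approx}) yields
\begin{equation}\label{good}
\|\phi_c(x,\omega^0t,\hat\omega_ct)-f(x,p(t))\|\le\delta,\qquad x\in K,\quad t\in I_k .
\end{equation}

\emph{Step 3: A good candidate is never deleted.} Suppose that slot $k$ has an alarm and that $c\in\mathcal C_k$ is good. On $[t_k,\tau_k)$ we have $v_k=u$, and so $|v_k|\le M$. As long as $t\le\tau_k$ and $\|\zeta_c-\eta\|\le1$, (\ref{good}) implies
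\[
\|\zeta_c(t)-\eta(t)\|\le\int_{t_k}^t\big(\delta+L\|\zeta_c(s)-\eta(s)\|\big)\,ds .
\]
Gronwall's inequality bounds the left side by $\delta h\exp(Lh)=\rho\le1/2$. The value $1$ is therefore never reached, and $\|\zeta_c-\eta\|\le\rho$ on $[t_k,\tau_k]$. This includes the case $\tau_k=t_k$.

Since $|z_i|\le\bar z\le a$, we have $\kappa(t,\eta)=\kappa_a(t,\eta)$ along the solution. Hence
\[
|\kappa^c(\tau_k,\zeta_c(\tau_k))-\kappa(\tau_k,\eta(\tau_k))|\le\Lambda_a\rho\le\Delta/2 .
\]
Thus $E_c(\tau_k)\le1/2$, and $c$ survives L1.

The candidates added for seed $\nu^*$ include a good one, and L2 replaces a good candidate by a set that contains a good one. So $\mathcal C_k$ contains a good candidate whenever $N_k\ge\nu^*$. If $W_k$ denotes the total weight of $\mathcal C_k$, this gives
\begin{equation}\label{Wlow}
W_k\ge4^{-\nu^*}2^{-d\ell_k}\qquad\text{whenever }N_k\ge\nu^* .
\end{equation}

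\emph{Step 4: Counting the alarms.} At an alarm, either $|v_k-\kappa|\ge\Delta$, or some coordinate satisfies $|\hat\eta_i-\eta_i|\ge\varepsilon_0$. In both cases Lemma \ref{lem:median} shows that the candidates with $E_c(\tau_k)\ge1$ have weight at least $W_k/2$. Consequently,
\[
W_{k+1}\le\tfrac12W_k+4^{-(N_k+1)}
\]
after a slot with an alarm, while $W_{k+1}=W_k$ after any other slot. Starting from $W_0=1$, induction gives
\begin{equation}\label{Wup}
W_k\le2^{-N_k}\sum_{\nu=0}^{N_k}2^{-\nu}<2^{1-N_k}.
\end{equation}
If $N_k\ge\nu^*$, then (\ref{Wlow}) and (\ref{Wup}) imply $N_k<1+2\nu^*+d\ell_k$. All terms are integers, so $N_k\le2\nu^*+d\ell_k$. This also holds if $N_k<\nu^*$, which proves (\ref{count}) with $C=2\nu^*$.

\emph{Step 5: Rank zero.} If $d=0$, there are at most $C$ alarms, so only the seeds $0,\dots,C$ are ever used. Their networks and clipped laws are bounded. Each $\zeta_c$ restarts from the bounded state $\eta(t_k)$ in every slot, so the model states and plans are uniformly bounded. If $\bar d=0$, rule L2 changes neither the networks nor their weights, and the bank is fixed after the last alarm.
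\end{IEEEproof}

The same controller also handles almost periodic disturbances, that is, uniform limits of trigonometric polynomials with arbitrary real frequencies.

\begin{corollary}
Let Assumptions 1 and 2 hold, let $\bar d=\infty$, and let $p$ be almost periodic. Then statements (i) and (ii) of Theorem \ref{thm:main} hold, with (\ref{count}) replaced by $N_k=O(\log k)$.
\end{corollary}
\begin{IEEEproof}
Step 1 and the choice of $K$ and $\delta$ use only that $p$ is bounded and continuous. By uniform continuity of $f$ on compact sets, some trigonometric polynomial $\tilde p$ satisfies $\|f(x,p(t))-f(x,\tilde p(t))\|\le\delta/2$ for all $x\in K$ and $t\ge0$. Now $f(x,\tilde p(t))$ is a continuous function of $x$ and of finitely many sinusoids, whose frequencies have some finite rank $d'$ modulo $\omega^0$. Apply Step 2 to this function with $\delta/2$ in place of $\delta$. The resulting seed satisfies (\ref{good}), and Steps 3 and 4 give (\ref{count}) with $d'$ in place of $d$.
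\end{IEEEproof}

\begin{remark}
The design has costs that the controller of \cite{WLH} does not have. It uses a preview of the reference. Its input may jump at the times $t_k$, although by (\ref{margin}) each jump is at most $4\Delta$, with $\Delta$ arbitrary. If $\bar d>0$, the size of the bank may grow without bound, and for $d>0$ no uniform bound is claimed on the states of the individual models. The constant $C$ depends on the enumeration and may be very large. The error $E$ must also be monitored at all times, since the controller cannot tell that an alarm is the last one.
\end{remark}

\subsection{Optimality of the switching count}
By a \emph{scheme} we mean any deterministic causal state feedback, with closed-loop solutions that are unique on every interval $[0,T]$, which announces at each $t_k$ an integrable plan $v_k$ on $I_k$. The plan is determined by the state history on $[0,t_k]$. The scheme may know the functions $F_i,G_i$, the entire reference, and the family to which $p$ belongs.

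Slot $k$ is \emph{corrected} if $u\ne v_k$ on a subset of $I_k$ of positive measure. Let $N'_k$ be the number of corrected slots among the first $k$. The controller of Theorem \ref{thm:main} is a scheme with $N'_k\le N_k$.

\begin{theorem}\label{thm:lower}
Let $n,d\ge1$, $h,T_s,\varepsilon>0$ and $\gamma\in(0,1)$. There exist a system (\ref{plant}) with smooth $F_i$ and $G_i=1$, a smooth reference satisfying Assumption 2, a family $\mathcal P$ of smooth disturbances with $d$ periodic components, and a constant $C'$, with the following property. If a scheme achieves $|e(t)|\le\varepsilon$ for $t\ge T_s$ from $\eta(0)=0$ for every $p\in\mathcal P$, then for some $p\in\mathcal P$
\begin{equation}\label{lower}
N'_k\ge(1-\gamma)\,d\log_2k-C',\qquad k\ge1 .
\end{equation}
Hence no scheme can guarantee a coefficient smaller than that in (\ref{count}) for all plants and all disturbances of rank at most $d$.
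\end{theorem}

\begin{IEEEproof}
\emph{Step 1: The disturbances.} Choose an integer $m\ge1$ with $m/(m+2)\ge1-\gamma$, and put $\mu=2^{-m-4}$. Let $X$ be the set of numbers $x=\sum_{s\ge0}x^{(s)}2^{-s-1}$ whose binary digits satisfy $x^{(s)}=0$ for $s\equiv0$ and $x^{(s)}=1$ for $s\equiv1$ modulo $m+2$. The other positions $s$ are called \emph{free}.

Any $m+2$ consecutive digits contain both a zero and a one, so $\{2^{s+1}x\}\in[4\mu,1-4\mu]$. Therefore
\begin{equation}\label{digits}
\{2^sx\}-x^{(s)}/2\in[2\mu,\tfrac12-2\mu].
\end{equation}
Let $S$ be smooth and $1$-periodic, with $S=1$ on $[\mu,\frac12-\mu]$ and $S=-1$ on $[\frac12+\mu,1-\mu]$. Choose an integer $H$ with $\mu H\ge\max\{d,T_s/h\}$. The family $\mathcal P$ consists of the signals
\[
p_j(t)=S\Big(x_j\Big(1+\frac{t}{Hh}\Big)\Big),\qquad x_j\in X,\quad j=1,\dots,d .
\]
On the window $J_s=[(2^s-1)Hh,(2^s-1+\mu)Hh]$, the argument of $S$ lies in $[2^sx_j,2^sx_j+\mu]$. By (\ref{digits}),
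\begin{equation}\label{sign}
p_j(t)=(-1)^{x_j^{(s)}},\qquad t\in J_s .
\end{equation}
The windows are disjoint, and each begins with $d$ whole slots. All members of $\mathcal P$ coincide on $J_0\supset[0,T_s]$.

\emph{Step 2: The plant and the reference.} Put $Y_j=6\varepsilon j$ for $j=0,\dots,d$. For $j\ge1$, let $\chi_j:\mathbb R\to[0,1]$ be smooth, supported in $(Y_{j-1}+\varepsilon,Y_j-\varepsilon)$, and equal to $1$ on $[Y_{j-1}+2\varepsilon,Y_j-2\varepsilon]$. Choose $A$ with $A(h/3)^i/i!>\varepsilon$ for $i=1,\dots,n$, and set
\[
F_i=A\sum_{j:\ \min\{j,n\}=i}\chi_j(\eta_1)\,p_j,\qquad G_i=1 .
\]

The reference starts at $Y_0$. For odd $s$, it rises by one level in each of the first $d$ slots of $J_s$. For even $s\ge2$, it descends by one level in each of these slots. It is constant at all other times. Each passage follows a fixed smooth monotone profile, or its reflection. The profile is constant near the ends of the slot, and rests at the midpoint of the two levels during the middle third.

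Call the slot of $J_s$ in which $y_d$ passes between $Y_{j-1}$ and $Y_j$ the \emph{probe} $(s,j)$, and call $x_j^{(s)}$ its digit. The bound $|e|\le\varepsilon$ has two consequences for $t\ge T_s$:
\begin{itemize}
\item[a)] Outside the probes, $\chi_j(y)=0$ for all $j$.
\item[b)] During probe $(s,j)$, $\chi_{j'}(y)=0$ for $j'\ne j$, and $\chi_j(y)=1$ on the middle third.
\end{itemize}
Suppose that two members of $\mathcal P$ have the same digits at all probes before a time $t_k$. By a), b) and (\ref{sign}), the closed-loop solution for one also solves the equations for the other on $[0,t_k]$. By uniqueness, their histories coincide up to $t_k$. In particular, whether a probe is corrected depends only on its own digit and on those of earlier probes.

\emph{Step 3: Each free digit can force a correction.} Let probe $(s,j)$ be slot $k$, with $s$ free, and fix the digits of all earlier probes. Let $\eta^+$ and $\eta^-$ be solutions with $x_j^{(s)}=0$ and $x_j^{(s)}=1$, respectively. They have the same state at $t_k$ and the same plan $v_k$.

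Suppose that the slot is corrected for neither. Their inputs then agree almost everywhere on $I_k$. Put $\tilde\eta=\eta^+-\eta^-$ and $i=\min\{j,n\}$. By b), the components of $\tilde\eta$ with index above $i$ vanish on the slot, and
\[
\frac{d^i\tilde\eta_1}{dt^i}=A\big(\chi_j(\eta_1^+)+\chi_j(\eta_1^-)\big)
\]
with zero initial data at $t_k$. The right side is nonnegative, and equals $2A$ on the middle third. Integrating $i$ times gives
\[
\tilde\eta_1(t_k+2h/3)\ge2A(h/3)^i/i!>2\varepsilon .
\]
This is impossible, because both outputs are within $\varepsilon$ of $y_d$. So at least one value of the digit makes the probe corrected.

\emph{Step 4: Counting.} Choose the free digits in the chronological order of their probes, each time forcing a correction. This defines one $p\in\mathcal P$ for which every probe with a free position is corrected.

Let $k\ge H$ and $\bar s=\lfloor\log_2(k/H)\rfloor$. All probes with $s\le\bar s$ lie among the first $k$ slots. At least $m\lfloor(\bar s+1)/(m+2)\rfloor$ of the positions $1,\dots,\bar s$ are free. Hence
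\[
N'_k\ge d\big[(1-\gamma)\log_2(k/H)-m\big].
\]
This is trivially true for $k<H$ as well, and (\ref{lower}) follows with $C'=d(m+\log_2H)$.
\end{IEEEproof}

\begin{remark}
For $d\le n$, each equation of this plant contains at most one periodic signal, and its uncertain term is bounded. The plant thus meets the hypotheses of \cite{WLH}, except that the periods are unknown. Supplying the periods reduces the count from logarithmic to finite, by Theorem \ref{thm:main}(iii).
\end{remark}

\begin{remark}
Smoothness and boundedness of $p$ alone give no sublinear count. Take $\dot\eta_1=p+u$, $y_d=0$ and $p(t)=\sum_k\pm g(t-t_k)$, where $g$ is a smooth bump supported in $(0,h)$ with integral larger than $\varepsilon$. Under a common plan, the two signs in slot $k$ give outputs at $t_{k+1}$ that differ by more than $2\varepsilon$. For any scheme that meets the accuracy for all sign sequences, the signs can therefore be chosen so that every slot ending after $T_s$ is corrected.
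\end{remark}

\section{Illustrative Example}
This section applies Theorem \ref{thm:main} analytically; no numerical experiment is reported. The pendulum simulated in \cite{WLH} is
\[
\dot\eta_1=\eta_2,\qquad \dot\eta_2=2.5\,\eta_2|\cos t|-19.6\sin\eta_1+2u,\qquad y_d=\sin t .
\]
Assumptions 1 and 2 hold with $p=|\cos t|$ and $T_1=\pi$. From every initial state, the tracking error is below the chosen $\varepsilon$ from the chosen time $T_s$ on.

If the period is supplied and $\bar d=0$, then after finitely many alarms the input is generated by a fixed bank from one state sample per slot, for any $h$. If the period is withheld and $\bar d=\infty$, then $d=1$. With $h=1$\,s, a year contains fewer than $2^{25}$ slots, and at most $C+25$ of them have an alarm. A further unknown disturbance of period $2\pi/3$ leaves $d=1$, whereas one of period $1$ gives $d=2$. The same controller serves in all three cases with withheld periods, with different constants $C$.

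\section{Conclusion}
A composite learning controller has been developed for unknown strict-feedback systems with nonlinearly periodic disturbances, under exact state measurement and a one-slot preview of the reference. It achieves a prescribed accuracy in a prescribed time from every initial state. With known periods, its robust law is needed in finitely many slots. Each rationally independent unknown frequency adds one slot to this bound per doubling of the horizon, and no deterministic controller can improve that rate in the worst case. Measurement noise and computationally efficient model banks remain to be studied.

\end{document}
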